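# A shallow regression tree that adapts to Assouad dimension through full-dimensional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hyperplane regression tree of height $O(\log n)$ that adapts to the Assouad dimension $d$ of a latent set, even when every input is displaced by noise much longer than the diameter of that set. For sub-Gaussian noise with unknown covariance proxy $\Sigma$, and every distribution on the set, its excess risk is
$$\widetilde O\Big(n^{-2/(2+d)}+(\|\Sigma\|_F^2/n)^{2/(4+d)}+2^{O(d)}\|\Sigma\|\Big).$$
We prove lower bounds for all three terms. We also show that random projection trees can have constant risk in regimes where this bound is $\widetilde O(n^{-2/(2+d)})$.

## 1 Introduction

Estimating a Lipschitz function on $\mathbb R^D$ takes, in general, a sample of size exponential in $D$. Kpotufe [Kpo09a] showed that a tree avoids this cost when the inputs lie on a set of Assouad dimension $d$. His random projection tree (RPtree) regressor has excess risk $\widetilde O(n^{-2/(2+k)})$ with $k=O(d\log d)$.

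The hypothesis is fragile. Adding $N(0,\sigma^2I_D)$ noise to the inputs makes their support full-dimensional. Once $\sigma^2D\gg1$ the inputs are not even close to the original set, although the noise may be tiny in every fixed direction.

We strengthen Kpotufe's theorem in both its hypothesis and its conclusion. The inputs need only be noisy observations of points in a low-dimensional set. The noise may be anisotropic, non-Gaussian and dependent on the point, and its length does not enter the bound. The exponent $k$ is replaced by $d$. The regressor is still a single binary tree of logarithmic height, with hyperplane splits and averages at its leaves, and it is told no parameter of the problem.

### 1.1 Tree-based regression under noise

The analysis of a regression tree usually shows that the diameter of its cells, or of the data in them, decreases. Here neither need decrease, since noise can keep all sample points far apart. We instead track the variance, within each cell, of the *unobserved* clean points.

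Isotropic random directions do not reduce this variance, because they see mostly noise. In each cell we therefore learn a linear map from inner products between two independent subsamples, and split along random directions in its image. The rows of this map may be almost orthogonal to the clean data. The main technical point is that, applied to a fresh noisy input, the map nevertheless reproduces the clean geometry up to bounded distortion and a small additive error. This requires no spectral gap, tangent space or density.

### 1.2 Background and related work

RPtrees are due to Dasgupta and Freund [DF08] and were studied further in [DK10, VKD09]. The regression guarantee above is from [Kpo09a, KD12]. For noiseless inputs, the exponent $2/(2+d)$ is attained without logarithmic loss by a hybrid of trees and kernels [Kpo09b]. Optimal exponents are also known for multiscale estimators on manifolds [LMV21] and for random tessellation forests [OT21]. Thus the first term of our rate is familiar. Our contribution is the behavior under noise, and the fact that a shallow hyperplane tree achieves it.

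Work on noisy inputs mostly assumes a smooth latent structure. Regression in a neighborhood of a manifold is treated in [JSLH23, WM26]. Manifold fitting under Gaussian noise is treated in [FILN19, SWL+25], and local principal components for nonlinear factor models in [Fen23].

Closest to our approach are Abdullah, Andoni, Kannan and Krauthgamer [AAKK14]. They use thresholded PCA and PCA trees for nearest neighbor search when points of a *linear subspace* receive long Gaussian noise, and they observe that random projections fail there. Our latent sets may span all of $\mathbb R^D$.

Several ingredients are borrowed:

- the singular value decomposition of a cross data matrix [YA10];
- randomly shifted grids on Gaussian projections [DIIM04];
- random projection of nets in a doubling set [IN07];
- counting leaves by copying centers that fall near a cut [MS22].

The lower bounds use the $\sigma^4D/n$ phenomenon for two-component Gaussian mixtures (see [Nda22]) and an argument from adaptive sensing [ACD13].

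## 2 Detailed overview of results

We observe i.i.d. copies of $(X,Y)$, where $X=Z+\xi\in\mathbb R^D$. The latent point $Z$ lies in a set $\mathcal Z$ of diameter at most $\Delta>0$. The output $Y$ lies in a subset of $\mathbb R^{D'}$ of diameter $\Delta_Y$. The law of $X$ is $\mu$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. We write $L=\ln n$.

### 2.1 Assouad dimension and noise

**Definition.** For $d\ge1$, the set $\mathcal Z$ is *$d$-homogeneous* if, whenever $0<t\le R$, its intersection with any ball of radius $R$ can be covered by at most $(5R/t)^d$ balls of radius $t$.

In [Kpo09a], Assouad dimension $d$ means that $2^d$ balls suffice when $t=R/2$. Iterating gives the bound $(2R/t)^d$, so all such sets are $d$-homogeneous.

We assume that there are matrices $\Sigma_z\succeq0$ such that, for all $u$ and $z$,
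$$\mathbb E\big[e^{\langle u,\xi\rangle}\mid Z=z\big]\le e^{u^\top\Sigma_zu/2},\qquad \|\Sigma_z\|\le\sigma^2,\qquad\|\Sigma_z\|_F\le\phi. \tag{1}$$
For $N(0,\sigma^2I_D)$ noise we have $\phi^2=\sigma^4D$.

### 2.2 Notions of cell size

For $A\subset\mathbb R^D$, a subscript $A$ denotes conditioning on $X\in A$. For a random vector $V$, let $\operatorname{Var}_A(V)=\mathbb E_A\|V-\mathbb E_AV\|^2$. The *latent variance* of $A$ is $\mathcal D(A)=\operatorname{Var}_A(Z)\le\Delta^2$. For a countable partition $\mathbf B$ of $A$, let $\mathcal D(\mathbf B)$ be the $\mu$-weighted average of the latent variances of its cells.

Pick a cell of $\mathbf B$ in proportion to its mass, and draw $(Z,X)$ and $(Z',X')$ independently from that cell. By the law of total variance, every function $V$ of $(Z,X)$ satisfies
$$\mathbb E\|V-V'\|^2\le2\operatorname{Var}_A(V),\qquad\text{while}\qquad \mathbb E\|Z-Z'\|^2=2\mathcal D(\mathbf B). \tag{2}$$
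In particular, splitting never increases latent variance.

### 2.3 Regression setup

Let $f(x)=\mathbb E[Y\mid X=x]$. The excess risk of $f_n$ is $\|f_n-f\|^2=\int\|f_n(x)-f(x)\|^2\mu(dx)$. Fix any $\lambda$-Lipschitz function $g:\mathcal Z\to\mathbb R^{D'}$ and put
$$\beta^2=\mathbb E\big\|f(X)-\mathbb E[g(Z)\mid X]\big\|^2 .$$
This covers three standard models.

- If $\xi=0$ and $f$ is $\lambda$-Lipschitz, as in [Kpo09a], then $g=f$ gives $\beta=0$.
- If $\mathbb E[Y\mid Z,X]=g(Z)$, the errors-in-variables model, then $\beta=0$.
- If $f$ is $\lambda$-Lipschitz on $\mathbb R^D$ and $\xi$ is Gaussian and independent of $Z$, take $g(z)=\mathbb Ef(z+\xi)$. The Gaussian Poincaré inequality gives $\beta^2\le\mathbb E\|f(X)-g(Z)\|^2\le D'\lambda^2\sigma^2$.

### 2.4 Choosing a good partition for regression

Given a partition $\mathbf A$ and a labeled batch, $f_{\mathbf A}$ predicts the average label in each cell. On cells with no labeled point it predicts the average of the whole batch.

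From points $X_1,\dots,X_{4m}$, form the $2m$ vectors $(X_{2i-1}-X_{2i})/\sqrt{2m}$. Let the first $m$ be the rows of $W_1$ and the rest the rows of $W_2$. We call $\Gamma=W_1W_2^\top$ the *cross Gram matrix* of the points.

Let $c_0\le e^{-4}$ be a small absolute constant, fixed in Section 5. For an integer $1\le\bar d\le\lceil L\rceil$, put
$$n_0=\lfloor n/L\rfloor,\quad \eta=c_0L^{-1/\bar d},\quad M=\lceil2L(5/\eta)^{\bar d}\rceil,\quad q=\lceil16\ln M\rceil,\quad J=\Big\lceil\frac{2L}{\bar d\ln(1/\eta)}\Big\rceil .$$
We have $q\lesssim\bar d\ln(1/\eta)\lesssim L$. Hence, for large $n$,
$$J+1\le L,\qquad qJ\lesssim L,\qquad\eta^J\le n^{-2/\bar d},\qquad M\le L^2(15/c_0)^{\bar d}. \tag{3}$$

The subprocedure `coreSplit`, given in Section 5.1, either leaves a cell whole or cuts it by $q$ families of equally spaced parallel hyperplanes. It uses no labels.

> **Procedure** `growTree`(block of $n$ examples, $\bar d,N,\rho$)
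> 1. Take $J+1$ disjoint batches of size $n_0$. Set $\mathbf A^0=\{\mathbb R^D\}$.
> 2. For $j=1,\dots,J$, obtain $\mathbf A^j$ by applying `coreSplit` to each cell of $\mathbf A^{j-1}$, using batch $j$.
> 3. Return $f_{\mathbf A^J}$, fitted on the last batch.

> **Procedure** `adaptiveTree`($2Hn$ examples), where $H=\lceil\log_2(2/\delta)\rceil$
> 1. Reserve $Hn$ examples for validation. Divide the rest into $H$ blocks of size $n$.
> 2. For each block, let $\gamma$ be the norm of its cross Gram matrix, with $m=\lfloor n/4\rfloor$. Run `growTree` for all $\bar d\le\lceil L\rceil$, all powers of two $1\le N\le n$, and all integer powers of two $\rho^2\in[\gamma/n^2,\gamma n^2]$. Add the block's average label as a constant candidate.
> 3. Return the candidate $f_n$ with the least validation error.

If $n$ is below a suitable absolute constant, we return the average label instead. Only cells containing sample points are ever split, so training takes polynomial time.

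### 2.5 Main results

**Theorem 1.** *There are absolute constants $C,\kappa$ such that the following holds. Let $\mathcal Z$ be $d$-homogeneous, assume (1), and let $n\ge2$ and $0<\delta<1$. Define*
$$r^2=\Delta^2n^{-2/(2+d)}+\Delta^2\Big(\frac{\phi^2}{\Delta^4n}\Big)^{2/(4+d)}+\kappa^d\sigma^2 .$$
*The regressor $f_n$ is computed by a binary hyperplane tree of height at most $C\ln n$. With probability at least $1-\delta$,*
$$\|f_n-f\|^2\le C\big(\lambda^2r^2\ln^9n+\Delta_Y^2\,n^{-2/(2+d)}+\beta^2\big).$$

In the setting of [Kpo09a] the bound is $\widetilde O\big((\Delta_Y^2+\lambda^2\Delta^2)n^{-2/(2+d)}\big)$. The next result applies to all estimators, including those that know the noise law.

**Theorem 2.** *Let $d\ge1$ be an integer, $n\ge2$, $\ell=\lceil\log_22n\rceil$ and $D\ge\ell+d$. Let $\Sigma\succeq0$ have eigenvalues $s_1\ge\dots\ge s_D$, and put $\phi_*^2=\sum_{j\ge\ell+d}s_j^2$. Consider the problems in which $\mathcal Z$ is $d$-homogeneous of diameter at most $1$, $\xi\sim N(0,\Sigma)$ is independent of $Z$, $Y\in[-1,1]$, and $f$ is $1$-Lipschitz on $\mathbb R^D$. For every estimator based on $n$ examples, one of these problems has*
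$$\mathbb E\|f_n-f\|^2\ge\frac{c}{(d+\ell)^3}\min\Big\{1,\ n^{-2/(2+d)}+(\phi_*^2/n)^{2/(4+d)}+s_\ell\Big\}.$$

Note that $\|\Sigma\|_F^2\le\phi_*^2+(\ell+d)s_1^2$ and $(s_1^2/n)^{2/(4+d)}\le\max\{s_1,n^{-2/(2+d)}\}$. So, for fixed $d$, the two theorems agree up to logarithms for every $\Sigma$ with $s_1/s_\ell$ polylogarithmic in $n$. This includes isotropic noise and polynomially decaying spectra.

The last result is specific to trees.

**Theorem 3.** *Let $\sigma>0$, $K\le D$ and $C\sigma\sqrt{\ln2K}\le t\le1/2$. Let $Z$ be uniform on $\{\pm te_i:i\le K\}$, with independent $N(0,\sigma^2I_D)$ noise. There is a $1$-Lipschitz $f:\mathbb R^D\to[-1,1]$ such that every function constant on the leaves of a binary hyperplane tree of height at most $h$ has excess risk at least $ct^2$, in each of the following cases.*

*(a) $K=1$, $t^2\le c\sigma^2D/(h\ln2p)$, and the tree's normals are chosen from $p$ independent isotropic Gaussian vectors. Here the conclusion holds with probability at least $1/2$, simultaneously for all such trees.*

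*(b) $K=2^d$ and $t^2\le c\sigma^22^d/h$, with arbitrary normals.*

The RPtree of [Kpo09a] has $h\le6\log n$ and, for fixed $\delta$, $p=n^{O(1)}$. Take for example $D=n^3$ and $\sigma=1/n$, so that the noise has length about $\sqrt n$. By (a), RPtree can have constant excess risk, whereas Theorem 1 gives $\widetilde O(n^{-2/(2+d)})$.

The set in (b) has at most $5^d$ points and is therefore $d$-homogeneous. So a factor exponential in $d$ in front of $\sigma^2$ is unavoidable for shallow hyperplane trees with constant leaves.

### Analysis outline

Section 3 bounds the height of the tree and the risk of a fixed partition. Section 4 derives Theorem 1 from a guarantee on the partitions, Proposition 7, which is proved in Section 5. Section 6 proves the lower bounds.

In Sections 3–5 we take $n$ larger than an absolute constant and $d\le L$. Otherwise the risk bound is immediate from $\|f_n-f\|^2\le\Delta_Y^2$.

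## 3 Proof preliminaries: height and risk of $f_{\mathbf A}$

**Lemma 4 (Height).** *Every output of `growTree` is computed by a binary hyperplane tree of height at most $2(qJ+\log_2n+1)\lesssim L$.*

*Proof.* Process the families of parallel hyperplanes in order, round by round. A node with no labeled point becomes a leaf. At any other node, find the slab of the current family that contains a median labeled point, and cut along its two faces. The middle piece proceeds to its next family, or becomes a leaf if none remains. The two outer pieces keep the current family.

Each step uses two levels. A path takes at most $qJ$ middle pieces. It takes at most $\log_2n+1$ outer pieces, since each holds at most half of the node's labeled points. Every leaf is a cell of $\mathbf A^J$ or a union of cells without labeled points. ∎

The partitions may be infinite, so we measure their size by
$$\mathcal S(\mathbf A)=\sum_{A\in\mathbf A}\min\{\mu(A),2/n_0\}.$$
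If $n_A$ of $n_0$ fresh points fall in $A$, the binomial law gives
$$\mathbb E\frac1{n_A+1}\le\frac1{n_0\,\mu(A)}. \tag{4}$$

**Lemma 5 (Bias and variance).** *For a fixed partition and a fresh batch of at least $n_0$ examples,*
$$\mathbb E\|f_{\mathbf A}-f\|^2\le2\beta^2+2\lambda^2\mathcal D(\mathbf A)+\Delta_Y^2\,\mathcal S(\mathbf A).$$

*Proof.* On each cell $A$, let $\bar f=\mathbb E_AY$ and $\bar g=\mathbb E_Ag(Z)$. The function $\bar f$ is the orthogonal projection of $f$ onto functions constant on cells. Hence $\|f_{\mathbf A}-f\|^2=\|f_{\mathbf A}-\bar f\|^2+\|\bar f-f\|^2$.

By Jensen's inequality and the Lipschitz condition,
$$\|\bar f-f\|^2\le\|\bar g-f\|^2\le2\beta^2+2\sum_A\mu(A)\operatorname{Var}_A(g(Z))\le2\beta^2+2\lambda^2\mathcal D(\mathbf A).$$
Given $n_A$, the expected squared difference between $f_{\mathbf A}$ and $\bar f$ on $A$ is at most $\Delta_Y^2\min\{1,2/(n_A+1)\}$. Apply (4) and sum over cells. ∎

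**Lemma 6 (Validation).** *With probability at least $1-\delta/2$, the selected regressor satisfies $\|f_n-f\|^2\le3\|\hat f-f\|^2+C\Delta_Y^2L/n$ for every candidate $\hat f$.*

*Proof.* Condition on the $O(HL^3)$ candidates. The variable $\|Y-\hat f(X)\|^2-\|Y-f(X)\|^2$ has mean $\|\hat f-f\|^2$, absolute value at most $\Delta_Y^2$, and second moment at most $4\Delta_Y^2\|\hat f-f\|^2$. By Bernstein's inequality and a union bound, each validation average differs from its mean by at most half that mean plus $C\Delta_Y^2\ln(HL^3/\delta)/(Hn)\lesssim\Delta_Y^2L/n$. Compare the averages of $f_n$ and $\hat f$. ∎

## 4 Risk of the final regressor

From now on $\bar d=\lceil d\rceil\le2d$. By (3), $M\le L^2\kappa^d$ with $\kappa=(15/c_0)^2$.

Call $(N,\rho)$ *admissible* if $N\le n$, $\rho\le\Delta$, the set $\mathcal Z$ can be covered by $N$ balls of radius $\rho/L^2$, and
$$\rho^2\ge ML^6\big(\sigma^2+\Delta^2N/n_0+\phi\sqrt{N/n_0}\big). \tag{5}$$

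**Proposition 7 (Existence of a good partition).** *Let $(N,\rho)$ be admissible.*

*(a) $\mathbb E\,\mathcal D(\mathbf A^J)\lesssim\rho^2+\Delta^2n^{-2/(2+d)}$ and $\mathbb E\,\mathcal S(\mathbf A^J)\lesssim N/n_0$.*

*(b) Either $\mathcal D(\mathbb R^D)\lesssim\rho^2$, or $\rho^2\in[\gamma/n^2,\gamma n^2]$ with probability at least $1-1/n$.*

*Proof of Theorem 1.* Lemma 4 gives the height. Let $\rho^2$ be the power of two in $[L^9r^2,2L^9r^2)$, and put
$$\mathcal R=\beta^2+\lambda^2\rho^2+\Delta_Y^2n^{-2/(2+d)}.$$
We claim that each block, with probability at least $1/2$, produces a candidate of excess risk $\lesssim\mathcal R$.

If $\mathcal D(\mathbb R^D)\lesssim\rho^2$, the constant candidate works, by Lemma 5 and Markov's inequality. This covers the case $\rho>\Delta$.

If $\rho\le\Delta$, let $N$ be the least power of two that is at least $(5L^2\Delta/\rho)^d$. Homogeneity gives the required cover. Since $n_0\ge n/(2L)$, for large $n$ we have
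$$\frac N{n_0}\le\Big(\frac{20}{L^{3/2}}\Big)^d\frac{(\Delta/r)^d}n\le\kappa^{-2d}\,\frac{(\Delta/r)^d}n .$$
The definition of $r$ gives
$$\frac{(\Delta/r)^d}n\le n^{-2/(2+d)}\le\frac{r^2}{\Delta^2},\qquad\phi^2\,\frac{(\Delta/r)^d}n\le r^4 .$$
So $N\le n$, and the right side of (5) is at most $3L^8r^2\le\rho^2$. The pair $(N,\rho)$ is thus admissible.

By Proposition 7(a), Lemma 5 and Markov's inequality, the tree with these deterministic parameters has excess risk $\lesssim\mathcal R$ with probability at least $3/4$. By Proposition 7(b), either the constant candidate already works, or this tree is a candidate with probability at least $1-1/n$. This proves the claim.

All $H$ blocks fail with probability at most $2^{-H}\le\delta/2$. Lemma 6 completes the proof, since $L/n\lesssim n^{-2/(2+d)}$. ∎

## 5 Core procedure and variance decrease rates

### 5.1 The core procedure

> **Procedure** `coreSplit`(cell $A$, the $n_A$ points of the current batch in $A$)
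> 1. Let $m=\lfloor n_A/4\rfloor$. If $m=0$, leave $A$ whole.
> 2. Form $\Gamma=W_1W_2^\top$ from the first $4m$ points. Set $R=(\Gamma\Gamma^\top)^{1/2}$ and $\tau=\dfrac{\rho^2}M\Big(1+\dfrac{n_0}{Nm}\Big)$.
> 3. Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue above $\tau$, and let $k$ be its rank. Set $\Phi=R^{-1/2}\Pi W_1$, inverting $R$ on the range of $\Pi$.
> 4. For $l\le q$, draw independent $\omega_l\sim N(0,I_m)$ and $U_l\sim\mathcal U[0,1]$. Set $v_l=\Phi^\top\omega_l$ and $w=\sqrt{k\tau}+\rho$.
> 5. Partition $A$ according to the integer vector $\big(\lfloor\langle v_l,x\rangle/w+U_l\rfloor\big)_{l\le q}$.

Fix an admissible pair $(N,\rho)$. Since $1+x\ge\max\{1,x,\sqrt x\}$, condition (5) implies that in every call
$$\tau\ge L^6\big(\sigma^2+\Delta^2/m+\phi/\sqrt m\big). \tag{6}$$
Given the earlier rounds and $n_A$, the points used in a call are i.i.d. from $\mathbb P_A$.

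Call $A$ *heavy* if $\mu(A)\ge n^{-3}$, and *light* otherwise. "With high probability" (w.h.p.) means with failure probability $O(n^{-10})$.

### 5.2 Recovering the latent geometry in a cell

We need two concentration facts.

**Noise in a cell.** Fix a matrix $B$. Given $Z$, the singular value decomposition of $B$ writes $\|B\xi\|^2/\operatorname{tr}(B\Sigma_ZB^\top)$ as a convex combination of squares of $1$-sub-Gaussian variables. Each such variable $\zeta$ has $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. By Jensen's and Markov's inequalities,
$$\mathbb P\big(\|B\xi\|^2>t\operatorname{tr}(B\Sigma_ZB^\top)\mid Z\big)\le\sqrt2\,e^{-t/4}. \tag{7}$$
Conditioning on a heavy cell multiplies probabilities by at most $n^3$. So under $\mathbb P_A$, the event in (7) with $t=100L$ has probability $O(n^{-22})$. Integrating the tail gives
$$\mathbb E_A\|B\xi\|^{2p}\lesssim\big(L\sup_z\operatorname{tr}(B\Sigma_zB^\top)\big)^p,\qquad p=1,2. \tag{8}$$

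**Sample covariances.** We use the following result of Oliveira [Oli10, Lemma 1]. If $y_1,\dots,y_m$ are i.i.d. vectors with $\|y_1\|^2\le b$ and $\|\mathbb Ey_1y_1^\top\|\le1$, then
$$\mathbb P\Big(\Big\|\frac1m\sum_iy_iy_i^\top-\mathbb Ey_1y_1^\top\Big\|\ge t\Big)\le(2m)^2\exp\Big(-\frac{mt^2}{16b+8bt}\Big). \tag{9}$$
Now let $m\le n$, and assume only that $\|\mathbb Ey_1y_1^\top\|\le a$. Apply (9), with $t$ a large constant, to the vectors $y_i\mathbf 1\{\|y_i\|^2\le b\}/\sqrt{a+bL/m}$. Outside an event of probability $O(n^{-20})$,
$$\max_i\|y_i\|^2\le b\quad\Longrightarrow\quad\Big\|\frac1m\sum_iy_iy_i^\top\Big\|\lesssim a+\frac{bL}m. \tag{10}$$

**Lemma 8 (Local geometry).** *Let $A$ be heavy, let $1\le m\le n$, and let $\tau$ satisfy (6). Build $\Phi$ with threshold $\tau$ from $4m$ independent draws from $\mathbb P_A$. Let $T=\sum_i\min\{t_i,\tau\}$, where the $t_i$ are the eigenvalues of $\operatorname{Cov}_A(Z)$.*

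*(a) W.h.p., $k\tau\lesssim T$ and there are matrices $F,B$ of norm $\lesssim1$ such that, for a fresh pair $(Z,X)$,*
$$\operatorname{Var}_A(\Phi X-FZ)\lesssim T,\qquad\operatorname{Var}_A(Z-B\Phi X)\lesssim T.$$

*(b) For each fixed $u$ and $z$, w.h.p. $\|\Phi u\|\lesssim\|u\|$ and $\operatorname{tr}(\Phi\Sigma_z\Phi^\top)\lesssim k\tau/L^5$.*

*Proof.* Put $\epsilon=\tau/C_1$, where $C_1\ge3$ is an absolute constant chosen in Step 2. For large $n$,
$$\epsilon\ge L^5\big(\sigma^2+\Delta^2/m+\phi/\sqrt m\big). \tag{11}$$
The constants in Steps 1 and 2 do not depend on $C_1$.

*Step 1: population matrices.* Let $\Omega,S,\Xi$ be the covariance matrices of $X,Z,\xi$ under $\mathbb P_A$. Within a cell the noise may be correlated with $Z$, but we still have $\Omega\preceq2S+2\Xi$ and $S\preceq2\Omega+2\Xi$.

By (8), $\|\Xi\|\lesssim L\sigma^2$, so $\|\Xi\|\le\epsilon/4$. Taking $B=\Xi^{1/2}$ in (8) gives $\|\Xi\|_F^2\lesssim L\phi\|\Xi\|_F$, so $\|\Xi\|_F\lesssim L\phi$.

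Let $P$ project onto the eigenvectors of $\Omega$ with eigenvalue above $\epsilon$. Let $K$ be its rank and $Q=I-P$. A unit vector $u$ has $u^\top Su\ge\epsilon/4$ if it is in the range of $P$, and $u^\top Su\le5\epsilon/2\le\tau$ if it is in the range of $Q$. The min–max principle gives
$$K\epsilon\le4T\le4\Delta^2,\qquad\operatorname{Var}_A(QZ)\le T,\qquad\operatorname{Var}_A(P\xi)\le K\epsilon/4\le T. \tag{12}$$

*Step 2: sample matrices.* Each row of $\sqrt m\,W_1$ or $\sqrt m\,W_2$ has the form $x=(Z-Z'+\xi-\xi')/\sqrt2$, and its second moment matrix is $\Omega$.

For a fixed $\Theta\succeq0$, put $\psi(\Theta)=\sup_z\operatorname{tr}(Q\Theta Q\Sigma_z)$. The vector $y=\Theta^{1/2}Qx$ has $\|\mathbb Eyy^\top\|\le\epsilon\|\Theta\|$. By (7), it satisfies $\|y\|^2\lesssim\Delta^2\|\Theta\|+L\psi(\Theta)$ except with probability $O(n^{-22})$. So by (10) and (11), except with probability $O(n^{-20})$,
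$$\|W_1Q\Theta^{1/2}\|^2\lesssim\epsilon\|\Theta\|+L^2\psi(\Theta)/m .$$
We use three choices of $\Theta$, for which
$$\psi(uu^\top)\le\sigma^2\|u\|^2,\qquad\psi(\Sigma_z)\le\phi^2,\qquad\psi(Q\Omega Q)\le2\sigma^2\operatorname{tr}S+2\phi\|\Xi\|_F\lesssim\sigma^2\Delta^2+L\phi^2 .$$
With (11), these give
$$\|W_1Qu\|^2\lesssim\epsilon\|u\|^2,\qquad\|W_1Q\Sigma_z^{1/2}\|^2\lesssim\epsilon^2/L^5,\qquad\|W_1Q\Omega^{1/2}\|^2\lesssim\epsilon^2. \tag{13}$$

Next let $y=W_1Qx$, where $x$ is a row of $\sqrt m\,W_2$. This row is independent of $W_1$. So we may apply (13) with $u=Z-Z'$ and $z=Z,Z'$, and apply (7) with $B=W_1Q$. Since $B$ has $m$ rows, $\operatorname{tr}(B\Sigma_zB^\top)\le m\|B\Sigma_z^{1/2}\|^2$. Hence w.h.p. all $m$ of these vectors satisfy
$$\|y\|^2\lesssim\epsilon\Delta^2+m\epsilon^2/L^4 .$$
Given $W_1$ they are i.i.d., and their second moment matrix has norm $\|W_1Q\Omega^{1/2}\|^2\lesssim\epsilon^2$. Now (10) and (11) yield $\|W_1QW_2^\top\|^2\lesssim\epsilon^2$. We choose $C_1$ so that, w.h.p.,
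$$\|W_1QW_2^\top\|\le\tau. \tag{14}$$

Finally, $y=\Omega^{-1/2}Px$ is isotropic on the range of $P$. By (7), (11) and (12), except with probability $O(n^{-22})$,
$$\|y\|^2\lesssim(\Delta^2+LK\sigma^2)/\epsilon\lesssim m/L^5 .$$
By (8), also $\mathbb E\|y\|^4\lesssim m^2$. So by Cauchy–Schwarz, truncating $y$ at this level changes its second moment matrix by $O(n^{-10})$. Apply (9) with $t=1/4$ to the truncated vectors. W.h.p., the matrices $V_i=W_iP$ satisfy
$$\tfrac12P\Omega P\preceq V_i^\top V_i\preceq\tfrac32P\Omega P,\qquad i=1,2. \tag{15}$$

*Step 3: the map does not expand.* The rest of the argument is deterministic. Put $\Gamma_0=V_1V_2^\top$ and $\Lambda=V_1V_1^\top$. By (14), $\|\Gamma-\Gamma_0\|\le\tau$. Since $\Gamma_0$ has rank at most $K$, Weyl's inequality gives $k\le K$. Thus $k\tau\lesssim T$ by (12).

By (15), $\frac13\Lambda^2\preceq\Gamma_0\Gamma_0^\top\preceq3\Lambda^2$. Therefore
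$$R^2\preceq6\Lambda^2+2\tau^2I\preceq9(\Lambda+\tau I)^2,\qquad\Lambda^2\preceq6R^2+6\tau^2I\preceq9(R+\tau I)^2 .$$
The square root is operator monotone, so
$$R\preceq3(\Lambda+\tau I),\qquad\Lambda\preceq3(R+\tau I). \tag{16}$$

Let $F=\Phi P$. Then $\|F\|^2=\|R^{-1/2}\Pi\Lambda\Pi R^{-1/2}\|\le6$ by (16). Since $\|R^{-1/2}\Pi\|^2\le1/\tau$, (13) gives
$$\|\Phi Qu\|\lesssim\|u\|,\qquad\|\Phi Q\Sigma_z^{1/2}\|^2\lesssim\tau/L^5,\qquad\|\Phi Q\Omega^{1/2}\|^2\lesssim\tau. \tag{17}$$
Part (b) follows, because $\Phi=F+\Phi Q$ has rank at most $k$ and $\sigma^2\le\tau/L^5$.

Also $\Phi X-FZ=\Phi QX+FP\xi$. By (17) and (12), its variance is $\lesssim k\tau+T\lesssim T$.

*Step 4: the map loses little.* By (15), the pseudoinverse $V_1^+$ satisfies $V_1^+V_1=P$ and $\|V_1^+\|^2\le2/\epsilon$. Put $B=V_1^+R^{1/2}$. By (16), $\|B\|^2\le3(1+2\tau/\epsilon)\lesssim1$. Since $B\Phi P=V_1^+\Pi V_1$,
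$$P-B\Phi=V_1^+(I-\Pi)V_1-B\Phi Q.$$
By (15) we have $V_1\Omega V_1^\top\preceq2\Gamma_0\Gamma_0^\top$. Also $\|(I-\Pi)\Gamma_0\|\le\|(I-\Pi)\Gamma\|+\tau\le2\tau$. Hence
$$\|V_1^+(I-\Pi)V_1\Omega^{1/2}\|^2\le16\tau^2/\epsilon\lesssim\tau .$$
Together with (17), this gives $\|(P-B\Phi)\Omega^{1/2}\|^2\lesssim\tau$. The range of $P-B\Phi$ lies in that of $P$, so $\operatorname{Var}_A((P-B\Phi)X)\lesssim K\tau\lesssim T$. Conclude using (12) and the identity
$$Z-B\Phi X=QZ-P\xi+(P-B\Phi)X.\qquad∎$$

### 5.3 Decrease rate of the latent variance

Homogeneity lets us bound $T$. For each $0\le i\le\lceil\log_2n\rceil$, cover the part of $\mathcal Z$ within distance $2^{-i}\Delta$ of $\mathbb E_AZ$ by at most $(5/\eta)^{\bar d}$ balls of radius $\eta2^{-i}\Delta$. The centers form a set $\mathcal N$ of at most $M$ points.

Let $a(Z)$ be the point of $\mathcal N$ nearest to $Z$. Then $\|Z-a(Z)\|\le\eta\max\{2\|Z-\mathbb E_AZ\|,\Delta/n\}$, so
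$$\nu:=\mathbb E_A\|Z-a(Z)\|^2\le4\eta^2\mathcal D(A)+\tau .$$
The span of $\mathcal N$ has dimension at most $M$. Hence the eigenvalues of $\operatorname{Cov}_A(Z)$ after the largest $M$ sum to at most $\nu$, and
$$T\le M\tau+\nu\le2M\tau+4\eta^2\mathcal D(A). \tag{18}$$

**Lemma 9 (One round).** *Let $A$ be heavy, and condition on $m\ge1$. If $c_0$ is small enough, the partition $\mathbf B$ returned by `coreSplit` satisfies $\mathbb E\,\mathcal D(\mathbf B)\le\eta\,\mathcal D(A)+CM\tau$.*

*Proof.* Fix a $\Phi$ for which Lemma 8(a) holds. Then $\Phi X=Fa(Z)+\zeta$ with $\operatorname{Var}_A(\zeta)\lesssim T+\nu$.

Let $G$ have rows $\omega_l^\top/\sqrt q$. Chernoff's bound gives $\mathbb P(\chi_q^2\le q/4)\le e^{-q/4}$. So, except with probability $M^2e^{-q/4}\le M^{-2}\le\eta^2$,
$$\|F(a-a')\|\le2\|GF(a-a')\|\quad\text{for all }a,a'\in\mathcal N. \tag{19}$$

Two points $X,X'$ in the same cell of $\mathbf B$ have $\|G\Phi(X-X')\|\le w$. Under (19) it follows that
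$$\|\Phi(X-X')\|\le2w+2\|G(\zeta-\zeta')\|+\|\zeta-\zeta'\|.$$
Write $Z=B\Phi X+(Z-B\Phi X)$ and apply (2). Under (19) we obtain
$$\mathcal D(\mathbf B)\lesssim w^2+\operatorname{Var}_A(G\zeta)+\operatorname{Var}_A(\zeta)+T.$$
Here $\mathbb E_G\operatorname{Var}_A(G\zeta)=\operatorname{Var}_A(\zeta)$, and $w^2\lesssim T+\rho^2\le T+M\tau$.

If (19) or Lemma 8(a) fails, we still have $\mathcal D(\mathbf B)\le\mathcal D(A)$. Using (18),
$$\mathbb E\,\mathcal D(\mathbf B)\le C_2\big(\eta^2\mathcal D(A)+M\tau\big),$$
where $C_2$ does not depend on $c_0$. Take $c_0\le1/C_2$. ∎

### 5.4 The number of relevant cells

**Lemma 10.** *For each $j\le J$, there is a collection $\mathbf M^j\subset\mathbf A^j$ of heavy cells, determined by the first $j$ rounds and the distribution, such that*
$$\mathbb E|\mathbf M^j|\le eN,\qquad\mathbb E\sum_{A\in\mathbf A^j\setminus\mathbf M^j}\mu(A)\le1/n .$$

*Proof.* Fix a cover of $\mathcal Z$ by $N$ balls of radius $\rho/L^2$. Let $b(z)$ be the center nearest to $z$.

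Each center $b$ *marks* cells as follows. It marks the root, and a marked cell left whole stays marked. When a cell marked by $b$ is split, $b$ marks the children whose index has the form $(\lfloor x_l+U_l\rfloor)_{l\le q}$ for some real numbers $x_l$ with
$$|x_l-\langle v_l,b\rangle/w|\le\frac1{2qJ}\quad\text{for all }l.$$
Averaged over $U_l$, coordinate $l$ has $1+1/(qJ)$ possible values. The shifts are independent. So the expected number of cells of $\mathbf A^j$ marked by $b$ is at most $(1+1/(qJ))^{qj}\le e$. Let $\mathbf M^j$ consist of the heavy cells marked by some center.

Now take a fresh pair $(Z,X)$. Condition on $Z$ and on the first $j-1$ rounds, and fix a heavy cell that is split in round $j$. We do not condition on $X$ lying in this cell. By Lemma 8(b) with $u=Z-b(Z)$, and by (7), w.h.p.
$$\|\Phi(X-b(Z))\|\lesssim\rho/L^2+\sqrt{k\tau/L^4}=w/L^2 .$$
The Gaussian tail bound then gives, w.h.p. and for all $l$,
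$$|\langle v_l,X-b(Z)\rangle|\lesssim w/L^{3/2}.$$
By (3), the left side is at most $w/(2qJ)$ for large $n$. There are at most $n^3$ heavy cells, so this holds for all of them except with probability $O(n^{-7})$.

On that event, if the cell of $X$ is heavy and marked by $b(Z)$, then its child containing $X$ is also marked by $b(Z)$. In each round the marked light cells have expected total mass at most $eN/n^3$. Summing over rounds, the cell of $X$ lies outside $\mathbf M^j$ with probability at most $(J+1)eN/n^3+O(Jn^{-7})\le1/n$. ∎

*Proof of Proposition 7.* (a) Condition on the first $j-1$ rounds, and let $A\in\mathbf M^{j-1}$. When $m\ge1$ we have $n_A+1\le8m$. So (4) gives
$$\mu(A)\,\mathbb E\big[M\tau\,\mathbf 1_{m\ge1}\big]\le\rho^2\big(\mu(A)+8/N\big),\qquad\mu(A)\,\mathbb P(m=0)\le4/n_0 .$$
Apply Lemma 9 to the cells of $\mathbf M^{j-1}$ with $m\ge1$. Bound the latent variance of all other cells by $\Delta^2$. Lemma 10 and (5) yield
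$$\mathbb E\,\mathcal D(\mathbf A^j)\le\eta\,\mathbb E\,\mathcal D(\mathbf A^{j-1})+C\rho^2(1+8e)+\Delta^2\Big(\frac{4eN}{n_0}+\frac1n\Big)\le\eta\,\mathbb E\,\mathcal D(\mathbf A^{j-1})+C'\rho^2 .$$
Iterating, and using $\eta^J\le n^{-2/\bar d}\le n^{-2/(2+d)}$, gives the first bound. Lemma 10 also gives $\mathbb E\,\mathcal S(\mathbf A^J)\le2eN/n_0+1/n$.

(b) Apply Lemma 8(a) to $A=\mathbb R^D$ with $m=\lfloor n/4\rfloor\ge n_0$. By (5), every $\tau\ge\rho^2/M$ satisfies (6).

First take $\tau=C_3\Delta^2$ with $C_3$ large. Then $k\tau\lesssim T\le\Delta^2$ forces $k=0$. So w.h.p. $\gamma\le C_3\Delta^2$.

Next take $\tau=\rho^2/M$. If the conclusion of Lemma 8(a) holds with $k=0$, then $\Phi=0$. By (18), this implies $\mathcal D(\mathbb R^D)\lesssim T\lesssim\rho^2+\eta^2\mathcal D(\mathbb R^D)$. For small $c_0$ we get $\mathcal D(\mathbb R^D)\lesssim\rho^2$, which is the first alternative.

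If the first alternative fails, then w.h.p. $k\ge1$, that is, $\gamma>\rho^2/M\ge\Delta^2/n$. Since $\Delta^2/n\le\rho^2\le\Delta^2$, the second alternative follows. ∎

## 6 Lower bounds

### 6.1 Arbitrary estimators

*Proof of Theorem 2.* Work in an eigenbasis of $\Sigma$. It suffices to prove the bound for each of the three terms separately. We use the fact that a sum of $1$-Lipschitz functions on $\mathbb R^D$ is $1$-Lipschitz if at most one of them is nonzero at each point.

*The term $s_\ell$.* Let $Z=0$. Give each orthant of the first $\ell$ coordinates an independent uniform sign. Let $Y=f(X)$, where $f(x)$ is the sign of the orthant of $x$ times $\min\{1,|x_1|,\dots,|x_\ell|\}$.

With probability at least $1/2$, the orthant of a test point contains no training point. Independently, with probability at least $1/2$, its first $\ell$ coordinates all have magnitude at least $\sqrt{s_\ell}/(2\ell)$. So the average risk is at least $c\min\{1,s_\ell\}/\ell^2$.

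*Common construction for the other two terms.* We will take $t=\frac1{16}n^{-1/(2+d)}$ or $t=\frac1{16}\min\{1,(\phi_*^2/n)^{1/(4+d)}\}$, and may assume $t>0$. If $t^2<Cs_\ell(d+\ell)$, the previous bound is already $\gtrsim t^2/(d+\ell)^3$. So assume $t^2\ge Cs_\ell(d+\ell)$ with $C$ large. We prove a lower bound of $ct^2$.

Write $x'$ for coordinates $\ell,\dots,\ell+d-1$ of $x$, and $x''$ for the later coordinates. Latent points will vanish in all other coordinates. Let $p_1,\dots,p_N$ be a maximal $4t$-separated subset of the ball of radius $1/4$ in $\mathbb R^d$. Then $N\ge(16t)^{-d}$. Define the bumps
$$\psi_i(x)=\min\{t/2,\ (2t-\|x'-p_i\|)_+\}.$$
They are $1$-Lipschitz, and at most one is nonzero at each point.

Any set $\{(p_i,\pm\theta_i):i\le N\}$ with $\|\theta_i\|\le t$ has diameter at most $1$. It is also $d$-homogeneous. To see this, consider its part in a ball of radius $R$, and let $u\le R$.

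- If $u\ge2t$, cover the relevant $p_i$ by $(1+4R/u)^d$ balls of radius $u/2$, and double the radii.
- If $u<2t$, this part has at most $2(1+R/(2t))^d\le(4R/u)^d$ points.

*The term $n^{-2/(2+d)}$.* Let $Z$ be uniform on the points $(p_i,0)$. Let $Y\in\{\pm1\}$ have conditional mean $f=\sum_i\omega_i\psi_i$, with $\omega_i=\pm1$.

Flipping $\omega_i$ changes the law of the sample by a KL divergence of at most $nt^2\,\mathbb P(\psi_i(X)>0)$. The average of these bounds over $i$ is at most $nt^2/N\le16^{-2}$. Also $\mathbb E\psi_i(X)^2\ge t^2/(8N)$, since $\|\xi'\|\le t$ with probability at least $1/2$. Assouad's lemma and Pinsker's inequality [Tsy09, Chapter 2] give a risk of at least $ct^2$.

*The term $(\phi_*^2/n)^{2/(4+d)}$.* Let each $\theta_i$ have coordinates $\pm ts_j/\phi_*$ for $j\ge\ell+d$, with independent uniform signs. Then $\|\theta_i\|=t$. Let $Z=(p_i,b\theta_i)$, with $i$ and $b\in\{\pm1\}$ uniform. Let $Y=f(X)$, where $f(x)$ is the sum over $i$ of $\langle\theta_i,x''\rangle/t$ clipped to $[-\psi_i(x),\psi_i(x)]$. This function is $1$-Lipschitz.

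With probability at least $0.99$, the test point and all training points have $\|\xi'\|\le t$ and $|\langle\theta_i,\xi''\rangle|\le t^2/2$. Each of them then has $Y=bt/2$. It is therefore enough to show that any guess of the test sign $b$ errs with probability at least $0.4$, even given all inputs, all indices $i$, and the training signs.

Condition on the indices and the training signs. Suppose that $m$ training points share the test index. For either value of the test sign, compare the law of the inputs with the law in which the test vector $X''$ is redrawn independently from its marginal. The second law does not depend on the test sign. The KL divergence between the two is the mutual information between $X''$ and those $m$ training points, which is a sum over coordinates.

For a coordinate with $s_j>0$, put $a=t\sqrt{s_j}/\phi_*$ and $\tilde a=\sqrt m\,a$. After rescaling and passing to sufficient statistics, we have $u\sim N(\omega a,1)$ and $\tilde u\sim N(\omega\tilde a,1)$, independent given a uniform sign $\omega$. The ratio of their joint density to the product of their marginals is $1+\tanh(au)\tanh(\tilde a\tilde u)$.

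Since $\tanh(au)=\mathbb E[\omega\mid u]$, and $\tanh$ is odd and $1$-Lipschitz, a standard normal $\zeta$ gives
$$\mathbb E\tanh^2(au)=\mathbb E[\omega\tanh(au)]=\mathbb E\tanh(a^2+a\zeta)\le a^2 .$$
The same holds for $\tilde u$. So the $\chi^2$ divergence, and hence the KL divergence, is at most $a^2\tilde a^2=mt^4s_j^2/\phi_*^4$.

Sum over $j$ and use $\mathbb Em=n/N$. The expected divergence is at most $nt^4/(N\phi_*^2)\le16^{-4}$. By Pinsker's inequality, any guess errs with probability at least $0.49$. ∎

### 6.2 Shallow trees

*Proof of Theorem 3.* Let $f(x)$ be $\frac12(\max_{i\le K}x_i+\min_{i\le K}x_i)$ clipped to $[-t/4,t/4]$. With probability at least $0.9$ we have $\max_{i\le K}|\xi_i|\le t/8$. In that case $f(X)=\pm t/4$, with the sign of $Z$. It suffices to show that any guess of this sign from the leaf of $X$ errs with probability at least $0.4$.

Fix a tree, and let $P_z$ be the law of the leaf when $X\sim N(z,\sigma^2I)$. Orthonormalize the normals along the path of $X$, skipping those in the span of earlier ones. Each new unit vector $u$ is determined by the coordinates of $X$ along the earlier vectors. Given those coordinates, $\langle u,X\rangle\sim N(\langle u,z\rangle,\sigma^2)$. The chain rule and data processing give
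$$\mathrm{KL}(P_0\,\|\,P_z)\le\frac{\mathbb E_0\|\Pi_Xz\|^2}{2\sigma^2},$$
where $\Pi_X$ projects onto the span of the normals on the path.

In case (b), $\sum_i\|\Pi_Xe_i\|^2\le h$. So the average divergence over $z\in\mathcal Z$ is at most $t^2h/(2\sigma^2K)$.

In case (a), we use [DG03, Lemma 2.2]. The projection $\Pi$ onto a uniformly random subspace of dimension $j<D$ satisfies
$$\mathbb P\big(\|\Pi e_1\|^2\ge xj/D\big)\le e^{j(1-x+\ln x)/2}\qquad\text{for }x>1.$$
The conditions on $t$ ensure that $h<D$. Take a union bound over the at most $(2p)^h$ sets of at most $h$ normals. With probability at least $1/2$, every such span has $\|\Pi e_1\|^2\lesssim h\ln(2p)/D$. The divergence is then $\lesssim t^2h\ln(2p)/(\sigma^2D)$.

In both cases, for small $c$, Pinsker's inequality bounds the average total variation distance between $P_z$ and $P_0$ by $0.1$. Under $P_0$ the leaf carries no information about the sign, so any guess errs with probability at least $0.4$. ∎

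## 7 Final remarks

A tree of logarithmic height can exploit low Assouad dimension even when the observed data have no small clusters. The noise enters through the operator and Frobenius norms of its covariance, whereas a tree with isotropic random directions pays for the trace.

Three gaps remain. We have not optimized the constants or the power of $\ln n$. Theorems 1 and 2 need not agree when a few noise eigenvalues are much larger than the rest. Finally, Theorem 3(b) forces a factor exponential in $d$ only for shallow trees, and we have not determined the best tradeoff between this factor and the height.
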